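# A short proof of the local likelihood deviation bound for one-parameter exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper gives a short proof of the nonasymptotic Wilks-type inequality of Polzehl and Spokoiny (2002). For i.i.d. observations from a one-parameter exponential family and deterministic weights in $[0,1]$, the maximized local log-likelihood ratio exceeds $\lambda$ with probability at most $2e^{-\lambda}$. Once the sufficient statistic is replaced by its quantile function, the proof is a single chain of elementary inequalities. It needs no optimization, limit argument or smoothness assumption. The "propagation" bound for deterministic weights follows.

*Keywords:* local likelihood, exponential family, deviation bound, quantile function

*AMS Subject Classification:* 62G08; Secondary: 60E15

## 1 Introduction

Local likelihood methods fit a parametric model to a weighted sample, see Tibshirani and Hastie (1987). Adaptive versions compare many such fits, some based on very few observations, and therefore need deviation bounds valid at every sample size.

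The basic bound is Theorem 11.1 of Polzehl and Spokoiny (2002), cited below as PS2002. For an i.i.d. sample from a one-parameter exponential family and deterministic weights in $[0,1]$, it states that the fitted local log-likelihood ratio exceeds $\lambda$ with probability at most $2e^{-\lambda}$. The result is used in Polzehl and Spokoiny (2006) and Belomestny and Spokoiny (2007). Unweighted versions appear in Walther (2022, Theorem 2(a)) and Chardon, Pathak and Zhivotovskiy (2026, Corollary 3.1).

This paper proves the weighted bound from one observation. On the quantile scale of the sufficient statistic, each weighted likelihood ratio is a positive monotone function on $(0,1)$ with integral at most one. Its value at $t$ is therefore at most $1/\min(t,1-t)$. This envelope does not involve the parameter, so it also bounds the maximized ratio. The ingredients are classical, and the closest earlier argument is in Brazitikos and Chasapis (2024). The contribution is the shorter route.

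Section 2 fixes the model and reviews the known arguments. Section 3 derives the "propagation" condition from the deviation bound. Section 4 proves that bound and can be read directly after Section 2.1.

## 2 Model and problem

### 2.1 Local exponential family

Let $(P_\theta,\ \theta\in\Theta)$ be probability measures with densities

$$p(y,\theta)=\exp\{C(\theta)U(y)-B(\theta)\}$$

with respect to a $\sigma$-finite measure $P$. Here $U$ is a real measurable function, and $C$ and $B$ are real functions on $\Theta$. No regularity of $C$, $B$ or $\Theta$ is assumed. The Gaussian, Bernoulli, Poisson, exponential and volatility models of PS2002 all have this form.

The observations $Y_1,\dots,Y_n$ are i.i.d. from $P_{\theta_0}$, with $\theta_0\in\Theta$. A local model is a collection $W=(w_1,\dots,w_n)$ of deterministic weights in $[0,1]$. Put

$$S=\sum_{i=1}^n w_iU(Y_i),\qquad N=\sum_{i=1}^n w_i .$$

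The local log-likelihood ratio is

$$L(W,\theta,\theta_0)=\sum_{i=1}^n w_i\log\frac{p(Y_i,\theta)}{p(Y_i,\theta_0)}=\ell_\theta(S),$$

where

$$\ell_\theta(s)=s\,\bigl(C(\theta)-C(\theta_0)\bigr)-N\bigl(B(\theta)-B(\theta_0)\bigr).$$

Each $\ell_\theta$ is affine, hence monotone. The object of study is

$$L^*(W)=\sup_{\theta\in\Theta}\ell_\theta(S).$$

It is nonnegative because $\ell_{\theta_0}=0$. It is measurable because $\{s:\sup_\theta\ell_\theta(s)>\lambda\}$ is open.

Whenever the local maximum likelihood estimator $\widehat\theta$ exists, $L^*(W)=L(W,\widehat\theta,\theta_0)$, the statistic of PS2002. The supremum also covers boundary cases, such as a Poisson sample consisting of zeros.

### 2.2 Known ways of handling the supremum

For a fixed $\theta$, the probability that $\ell_\theta(S)>\lambda$ is easy to bound. The work lies in passing to the supremum, and three methods are available.

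**Reduction to two critical values.** PS2002 changes to the canonical parameter and minimizes an auxiliary function. This gives two parameter values, depending on $\lambda$, and the exponential Chebyshev inequality is applied at each. Walther (2022) inverts the Chernoff bound, after showing that the rate function is continuous and strictly monotone on each side of the mean.

**Nested events.** Blier-Wong and Wang (2024, Section 4) show that Markov's bound survives taking the supremum of comonotonic nonnegative variables with means at most one; see also Ramdas and Wang (2024). To apply this here, one splits $\Theta$ by the sign of $C(\theta)-C(\theta_0)$ and applies Markov's inequality for each $\theta$. One then passes to the limit along two families of nested events and adds the results.

**Half-space depth.** By the Chernoff bound, the Cramér transform of $S$ at $s$ is at most

$$-\log\min\{\boldsymbol P(S\le s),\boldsymbol P(S\ge s)\}.$$

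This comparison was used by Dyer, Füredi and McDiarmid (1992). Brazitikos and Chasapis (2024, inequality (1) and Section 3) combine it with a lemma stating that both tail functions, evaluated at $S$, stochastically dominate a uniform variable. Their proof of the lemma treats jumps and continuity points separately. The function $\min(t,1-t)$ appears in their Remark 3.3.

Either of the last two methods gives the weighted theorem when combined with a moment bound for the weights.

## 3 "Propagation" condition

Let $W_1,\dots,W_n$ be local models. PS2002 measures the difference between two of them by

$$T^o_{ij}=\sup_\theta L(W_i,\theta,\theta_0)+\sup_\theta L(W_j,\theta,\theta_0)-\sup_\theta L(W_i+W_j,\theta,\theta_0).$$

The next statement contains Theorem 5.1 of PS2002, where the right-hand side is $4/n$. The deduction from the deviation bound is theirs.

**Theorem 3.1.** *In the model of Section 2.1, let $W_1,\dots,W_n$ have deterministic weights in $[0,1]$. Then*

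$$\boldsymbol P\Bigl(\max_{i,j}T^o_{ij}>4\log n\Bigr)\le 2/n .$$

*Proof.* We may assume $n\ge2$. By Theorem 4.1 below, every $L^*(W_i)$ is almost surely finite. The last supremum in $T^o_{ij}$ is nonnegative, as $\theta=\theta_0$ shows. Thus $T^o_{ij}\le L^*(W_i)+L^*(W_j)$, and the event in question forces $L^*(W_i)>2\log n$ for some $i$. By Theorem 4.1 this has probability at most $n\cdot2n^{-2}$. $\square$

**Remark 3.1.** Conditioning extends both theorems to random weights that are independent of the observations. As in PS2002, weights computed from the same observations are not covered.

## 4 The deviation bound

The following result contains Theorem 11.1 of PS2002. The assumption of positive Fisher information made there is not needed.

**Theorem 4.1.** *Let $Y_1,\dots,Y_n$ be i.i.d. from a member $P_{\theta_0}$ of the exponential family of Section 2.1, and let $w_1,\dots,w_n\in[0,1]$ be deterministic. Then for every $\lambda>0$*

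$$\boldsymbol P\Bigl(\sup_{\theta\in\Theta}L(W,\theta,\theta_0)>\lambda\Bigr)\le 2e^{-\lambda}.$$

*Proof.* Let $F$ be the distribution function of $S$, and let $q(t)=\min\{s:F(s)\ge t\}$ for $0<t<1$. Then $q$ is nondecreasing, and $q(t)\le s$ if and only if $t\le F(s)$. So $q$ has the law of $S$ under Lebesgue measure on $(0,1)$.

Fix $\theta\in\Theta$ and $t\in(0,1)$. The positive function $v\mapsto e^{\ell_\theta(q(v))}$ is monotone, so on one of the intervals $(0,t)$ and $(t,1)$ it is at least its value at $t$. The ratios $r_i=p(Y_i,\theta)/p(Y_i,\theta_0)$ are independent with mean one, and $r_i^{w_i}\le 1-w_i+w_ir_i$ by the weighted arithmetic–geometric mean inequality. Hence

$$\min(t,1-t)\,e^{\ell_\theta(q(t))}\;\le\;\int_0^1e^{\ell_\theta(q(v))}\,dv\;=\;\boldsymbol E\,e^{\ell_\theta(S)}\;=\;\prod_{i=1}^n\boldsymbol E\,r_i^{w_i}\;\le\;1. \tag{4.1}$$

Thus $\sup_\theta\ell_\theta(q(t))>\lambda$ forces $\min(t,1-t)<e^{-\lambda}$. The set of such $t$ has measure at most $2e^{-\lambda}$. $\square$

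**Remark 4.1 (Sources of the steps).** The quantile representation is standard. The first inequality in (4.1) is Markov's inequality read on the quantile scale, familiar from the theory of monotone rearrangements. The bound $\boldsymbol E r_i^{w_i}\le1$ is equivalent to the convexity property of the cumulant function used at the end of the proof in PS2002.

**Remark 4.2 (What is saved).** Compared with the methods of Section 2.2, the proof omits the following.

- *Critical values.* There is no reparametrization, differentiation or inversion. One also need not ask whether the critical values exist. In the Bernoulli model, for example, they do not exist for large $\lambda$.
- *Nested events.* There is no splitting of $\Theta$ and no limit over a family of events. The supremum is taken in a deterministic inequality, and only one probability is computed.
- *Depth.* There is no lemma on the distribution of the tail functions. The variable $t$ is exactly uniform whether or not $S$ has atoms.

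The gain over the first method is substantial. Relative to the other two, the proof removes steps but rests on the same monotonicity. This comparison does not include the proof of Chardon, Pathak and Zhivotovskiy (2026), which I have not examined.

**Remark 4.3 (Nothing is lost).** For $\lambda\ge\log2$, the bound cannot be improved over the class of models in Theorem 4.1. Take $n=1$, $w_1=1$ and $0<a<e^{-\lambda}$. Let $P$ give masses $a,\,1-2a,\,a$ to the points $-1,0,1$, and put

$$p(y,\theta)=\frac{e^{\theta y}}{1-2a+2a\cosh\theta},\qquad \theta\in\mathbb R,\quad\theta_0=0 .$$

Then $p(\pm1,\theta)\to1/a$ as $\theta\to\pm\infty$. Hence $L^*(W)\ge\log(1/a)>\lambda$ on the event $\{Y_1=\pm1\}$. This event has probability $2a$, which can be made arbitrarily close to $2e^{-\lambda}$.
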